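# Optimal exponential moments of the stopping time in sequential anomaly detection with observation control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of the anomalous ones among $M$ independent channels when only $K$ can be sampled at a time. The densities are known and have finite Kullback–Leibler numbers, and the two error levels vanish at comparable logarithmic rates. Existing policies minimize the expected stopping time $E[T]$ to first order. We determine the optimal growth exponent of $E[e^{\theta T}]$ for every $\theta$ up to an explicit threshold, under arbitrary prior restrictions on the anomalous subset. Below this threshold, the Intersection and Gap rules are strictly suboptimal with every sampling rule. When the anomalous subset is completely unknown, one policy is optimal under every subset for the mean, for all these exponential moments, and for the exponent of the probability of missing a deadline, over a corresponding set of deadlines. For symmetric channels we enlarge the range of $\theta$ to one that cannot be extended in general. When the number of anomalies is known, one policy is optimal for the mean and for all small $\theta$, provided the log-likelihood ratios have an exponential moment.**

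Index Terms — Anomaly detection, sequential design of experiments, exponential penalty, large deviations, asymptotic optimality.

## I. Introduction

Monitoring a network or a collection of sensors often means deciding which of several data streams behave abnormally, while reading only a few of them at a time. A short average duration is not always enough in such tasks. If the decision has a deadline, or if the cost of waiting compounds, then rare long runs matter. This raises the question of whether a policy can have the best mean and also the lightest tail.

The problem belongs to the sequential design of experiments [2], [3], and was studied with a known number of anomalies in [4], [5]. Our starting point is the work of Tsopelakos, Fellouris and Veeravalli [1]. They combine the Intersection rule [6] and the Gap rule [7] with suitable sampling rules, and obtain the minimal expected stopping time to first order. That theory has been extended to bounds on the number of anomalies [8], ordering rules [9], generalized error metrics [10] and composite hypotheses [11]. Higher-order terms are analyzed in [12]–[14] for general designs and in [15] for full sampling. All these results concern the expected stopping time.

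Other criteria have been considered without observation control. Poor [16] uses an exponential delay penalty in change detection. Hoeffding [17] and Lalitha and Javidi [18] study error exponents of binary tests of fixed or almost fixed length. Closest to our criterion are [19] and [20], where Rényi divergences and powers of the likelihood ratio govern the discounted rejection time and the power of a one-sided test.

In this paper we strengthen the two theorems of [1]. For $\theta$ below an explicit threshold, we compute the optimal exponent $V_A(\theta)$ of $E_A[e^{\theta T}]$, where $A$ is the anomalous subset. The constants of [1] are the slopes of $V_A$ at zero. Attaining $V_A$ requires a different stopping rule, in which atypical data from one channel lower the thresholds of all the others. To our knowledge these are the first optimal exponential moments and tail exponents of the stopping time for this problem.

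Several tools are borrowed. Testing each hypothesis against an intermediate or adaptively chosen density goes back to [21], [22]. Our sampling rule applies Blackwell's approachability argument [23] with exponential weights [24]. Online learning was used to design experiments for the mean criterion in [25].

Section II formulates the problem. Section III contains the stopping rule and the main results, Section IV the sampling rule and an illustration, and Section V a discussion. The proofs are in the appendices.

## II. Problem formulation

There are $M$ independent channels. Observations from channel $i\in[M]$ are i.i.d., with density $g_i$ if it is anomalous and $f_i$ otherwise. As in [1], we assume that
$$I_i=\int g_i\log(g_i/f_i),\qquad D_i=\int f_i\log(f_i/g_i)$$
are positive and finite.

A policy $(R,T,\Delta)$ samples at time $n+1$ a set $R(n+1)$ of $K$ channels, where $1\le K\le M$. This set is measurable with respect to the past $\mathcal F_n$, which may include independent randomization. The policy stops at an almost surely finite stopping time $T$ and declares the set $\Delta$ anomalous. We write $P_A$ and $E_A$ when the anomalous subset is $A$.

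### A. Two versions of the problem

The anomalous subset and $\Delta$ belong to a given family $\mathcal A\subseteq 2^{[M]}$ with at least two members. The class $\mathcal C_{\alpha,\beta}$ consists of the policies with
$$P_A(\Delta\setminus A\ne\emptyset)\le\alpha,\qquad P_A(A\setminus\Delta\neq\emptyset)\le\beta\qquad\text{for all }A\in\mathcal A .$$
All limits are taken as $\alpha,\beta\to0$ with $|\log\alpha|\sim r|\log\beta|$ for a fixed $r>0$. Policies may depend on $\alpha,\beta$, and infima are over $\mathcal C_{\alpha,\beta}$.

The first version of the problem in [1] is $\mathcal A=2^{[M]}$. The second is $\mathcal A=\{A:|A|=L\}$ with $\alpha=\beta=\gamma$ and $r=1$.

### B. Notation

Put $\ell=\max\{|\log\alpha|,r|\log\beta|\}$, so that $\ell\sim|\log\alpha|$. Let $r_i^A=1$ for $i\in A$ and $r_i^A=1/r$ otherwise, and set
$$r_{AB}=\max_{i\in A\triangle B}r_i^A,\qquad r_-=\min\{1,1/r\},\qquad r_+=\max\{1,1/r\}.$$
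Uniformly over $\mathcal C_{\alpha,\beta}$, for distinct $A,B\in\mathcal A$,
$$P_B(\Delta=A)\le e^{-(r_{AB}+o(1))\ell},\qquad P_A(\Delta\ne A)\le\alpha+\beta=e^{-(r_-+o(1))\ell}.\tag{1}$$

For $\lambda\in[0,1]$ let
$$\phi_i(\lambda)=-\log\int f_i^{1-\lambda}g_i^{\lambda},\qquad \phi_i^A(\lambda)=\begin{cases}\phi_i(1-\lambda),&i\in A,\\ \phi_i(\lambda),&i\notin A.\end{cases}$$
Each $\phi_i^A$ vanishes at $0$ and $1$, is continuously differentiable, and is smooth with negative second derivative on $(0,1)$. Its slope at $0$, denoted $I_i^A$, equals $I_i$ for $i\in A$ and $D_i$ otherwise.

Let $\|y\|_K$ be the sum of the $K$ largest coordinates of $y\in\mathbb R_+^M$. For a measure $\pi$ on $\mathcal A$ of total mass $|\pi|>0$, define
$$x_i(\pi)=\frac{\pi(\{B:i\in B\})}{|\pi|},\qquad H(\pi)=|\pi|\,\big\|\big(\phi_i(x_i(\pi))\big)_{i}\big\|_K .$$
Let $\delta_A$ be the unit mass at $A$, and let $\mu$ range over nonnegative measures on $\mathcal A\setminus\{A\}$. The central quantity of the paper is
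$$V_A(\theta)=\sup\Big\{\sum_{B\ne A}r_{AB}\,\mu_B:\ H(\delta_A+\mu)\le\theta\Big\}.\tag{2}$$

Since $\phi_i^A(2\lambda)/\phi_i^A(\lambda)\to2$ as $\lambda\to0$, we can fix $\lambda_0\in(0,1/4]$ such that
$$\phi_i^A(2\lambda)\ge\tfrac32\phi_i^A(\lambda)\qquad\text{for all }i,\ A\text{ and }\lambda\le\lambda_0 .\tag{3}$$
We set
$$h=\min_i\phi_i(1/2),\qquad \kappa=\frac{2hK}{M},\qquad \theta_0=\min\Big\{h\lambda_0,\ \frac{\kappa\, r_-}{4r_+}\Big\}.$$

Finally, with $\mathcal D_K=\{c\in[0,1]^M:\sum_ic_i=K\}$, let
$$\frac1{t_A}=\max_{c\in\mathcal D_K}\ \min_{B\in\mathcal A\setminus\{A\}}\ \frac1{r_{AB}}\sum_{i\in A\triangle B}c_iI_i^A .$$
In the two versions of the problem, the minimum is the function $J_A$, respectively $Q_A$, of [1]. Theorems 1 and 2 of [1] therefore state that their policies satisfy
$$E_A[T]\sim t_A\,\ell\sim\inf E_A[T]\qquad\text{for every }A\in\mathcal A.\tag{4}$$

## III. Main result

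### A. Stopping and decision rules

Let $Y_i=\log(g_i/f_i)$. Let $\bar Y_i(n)$ be its value at the observation from channel $i$ at time $n$, clipped to $[-\ell^{1/4},\ell^{1/4}]$. Put
$$\xi=e^{\max_{i,\lambda}\phi_i(\lambda)}\,\max_i\max\big\{P_{f_i}(Y_i<-\ell^{1/4}),\ P_{g_i}(Y_i>\ell^{1/4})\big\},$$
which tends to $0$. Given $\mathcal F_n$-measurable numbers $x_i(n)\in[0,1]$, define for each $B\in\mathcal A$ the statistic $W_B$ by $W_B(0)=0$ and
$$W_B(n+1)=W_B(n)+\sum_{i\in R(n+1)}\Big[\phi_i(x_i(n))+\big(x_i(n)-\mathbf 1\{i\in B\}\big)\bar Y_i(n+1)-\xi\Big].\tag{5}$$
Apart from the clipping and $\xi$, this is the log-likelihood ratio of the densities proportional to $f_i^{1-x_i}g_i^{x_i}$ against hypothesis $B$. We stop at
$$T=\inf\{n\ge1:\ \text{some }A\in\mathcal A\text{ has }W_B(n)\ge r_{AB}\,\ell\text{ for all }B\ne A\}\tag{6}$$
and declare such an $A$.

Section IV-A specifies $R$ and $x_i$ in terms of a number $\theta_1>0$ and target functions $v_A$ on $[0,\theta_1]$. We call the resulting policy $\Pi(v)$.

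**Theorem 1.** *Let $\mathcal A$ be arbitrary and $0<\theta_1\le\theta_0$.*

*(i) For every $A\in\mathcal A$ and $\theta\in(0,\theta_0]$,*
$$\log\inf E_A[e^{\theta T}]\sim V_A(\theta)\,\ell .\tag{7}$$
*For each such $\theta$, one policy attains (7) under every $A$.*

*(ii) Let each $v_A$ be continuous and convex, with $v_A\ge V_A$ on $[0,\theta_1]$. For all small $\alpha,\beta$, the policy $\Pi(v)$ belongs to $\mathcal C_{\alpha,\beta}$ and its stopping time is bounded by a deterministic multiple of $\ell$. Moreover,*
$$\log E_A[e^{\theta T}]\le v_A(\theta)\,\ell+o(\ell)\qquad\text{for all }A\in\mathcal A,\ \theta\in(0,\theta_1].$$

*(iii) A single policy attains (7) for all $A$ and all $\theta\in(0,\theta_1]$ if and only if every $V_A$ is convex on $[0,\theta_1]$. Any such policy also satisfies (4).*

The procedures of [1] do not attain (7).

**Proposition 1.** *Let $\theta\in(0,\theta_0]$ and $A\in\mathcal A$. Use the Intersection rule in the first version of the problem, or the Gap rule in the second, with the thresholds of [1]. There is $\epsilon>0$ such that, for every sampling rule,*
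$$\liminf\ \ell^{-1}\log E_A[e^{\theta T}]\ge V_A(\theta)+\epsilon .$$

Thus their exponential moments exceed the optimum by a positive power of $1/\alpha$.

### B. Unknown number of anomalies

Let $\mathcal A=2^{[M]}$. We call the problem *symmetric* if $r=1$ and $\phi_i(\lambda)=\phi_i(1-\lambda)$ for all $i$ and $\lambda$. Gaussian mean shifts of arbitrary sizes with $\alpha=\beta$ are an example.

Let $\psi_i$ be the inverse of $\phi_i^A$ on $[0,\lambda_0]$, or on $[0,1/2]$ in the symmetric case. In that case we also set
$$\theta_s=2\min\{h,Ky^*\},\qquad\text{where }\textstyle\sum_i\psi_i(y^*)=1/2 .$$

Put $S_0=[M]$ and $K_0=K$. For $k\in[M]$, put $S_k=\{k\}$ and $K_k=1$. For $0\le k\le M$, let $\rho$ and $(\lambda_i)_{i\in S_k}$ solve
$$\lambda_i=\psi_i(\rho\theta/K_k),\qquad \rho+\sum_{i\in S_k}\lambda_i=1,\tag{8}$$
and define
$$V_{A,k}(\theta)=\frac1\rho\sum_{i\in S_k}r_i^A\lambda_i .$$
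Branch $k\ge1$ describes a delay caused by channel $k$ alone. Branch $0$ describes a delay caused by the total demand on the sampling budget.

**Theorem 2.** *Let $\mathcal A=2^{[M]}$. Take $\theta_1=\theta_0$ or, in the symmetric case, any $\theta_1\in(0,\theta_s)$.*

*(i) On $[0,\theta_1]$, the function $V_A$ is convex and equals $\max_{0\le k\le M}V_{A,k}$.*

*(ii) The policy $\Pi(V)$ satisfies (4), and for all $A$ and all $\theta\in(0,\theta_1]$,*
$$\log E_A[e^{\theta T}]\sim V_A(\theta)\,\ell\sim\log\inf E_A[e^{\theta T}].$$

*(iii) Suppose that $V_A$ is differentiable at $\theta\in(0,\theta_1)$, and put $t=V_A'(\theta)$. The same policy satisfies*
$$\log P_A(T>t\ell)\sim-\big(\theta t-V_A(\theta)\big)\,\ell\sim\log\inf P_A(T>t\ell).$$

By convexity, the differentiability condition excludes at most countably many $\theta$. Part (ii) contains the conclusion of [1, Theorem 1], under the same assumptions. The infima allow competitors designed for the particular $A$, $\theta$ or $t$.

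### C. Known number of anomalies

Theorem 1 gives the optimal exponent when $|A|=L$ is known, but convexity of $V_A$ is less apparent. The next result establishes it near zero.

**Theorem 3.** *Suppose that, for some $\epsilon>0$, each $e^{\epsilon|Y_i|}$ is integrable under both $f_i$ and $g_i$. Let $\mathcal A=\{A:|A|=L\}$, or any other family. There is $\theta_1\in(0,\theta_0]$ such that every $V_A$ is convex on $[0,\theta_1]$. Hence $\Pi(V)$ satisfies (4) and attains (7) for all $A\in\mathcal A$ and all $\theta\in(0,\theta_1]$.*

## IV. Sampling rule

### A. Sampling by exponential weights

Let $\Theta=\{k\theta_1/\lceil\ell\rceil:1\le k\le\lceil\ell\rceil\}$. For each triple $j=(A_j,B_j,\theta_j)$ with $A_j\ne B_j$ in $\mathcal A$ and $\theta_j\in\Theta$, put
$$a_j=\frac{v_{A_j}(\theta_j)}{r_{A_jB_j}},\qquad G_j(n)=\theta_jn-W_{A_j}(n)-a_jW_{B_j}(n).$$
A probability vector $m$ on the triples defines
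$$\pi_m=\sum_jm_j\,(\delta_{A_j}+a_j\delta_{B_j}),\qquad\bar\theta_m=\sum_jm_j\theta_j .$$

At time $n$, take $m_j$ proportional to $e^{\eta G_j(n)}$ with $\eta=\ell^{-3/4}$, and set $x_i(n)=x_i(\pi_m)$. At time $n+1$, sample the $K$ channels with the largest values of $\phi_i(x_i(n))$.

The rule needs neither randomization nor forced exploration. It keeps every $G_j$ below $o(\ell)$ on every sample path until stopping.

### B. An illustration

Consider identical Gaussian channels with $I_i=D_i=I$, so that $\phi_i(\lambda)=I\lambda(1-\lambda)$. Let $\alpha=\beta$ and $\mathcal A=2^{[M]}$. Solving (8) shows that the branches $k\ge1$ and $k=0$ are the inverses of
$$v\mapsto\frac{Iv}{1+v}\qquad\text{and}\qquad v\mapsto\frac{KI}{M}\cdot\frac{v(1+v-v/M)}{1+v},\qquad 0\le v\le1 .$$

If $K\le M/2$, branch $0$ dominates and $t_A=M/(KI)$. With the parameter $s=1-\rho\in(0,1/2)$, Theorem 2(iii) gives the deadline and its optimal tail exponent as
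$$t=\frac{M\,t_A}{M-s(2-s)},\qquad w=\frac{s^2}{M-s(2-s)} .$$

The Intersection rule cannot stop by time $t\ell$ if every log-likelihood ratio stays between its thresholds for its first $Kt\ell/M$ observations. Tilting each drift to just below $M/(Kt)$ shows that this event has exponent at most $w(1-s/2)^2$. The optimal exponent is therefore larger by a factor of at least $(1-s/2)^{-2}$, which approaches $16/9$.

For example, take $M=10$ and $K=5$, as in the simulation of [1], and $s=0.4$. At $t\approx1.068\,t_A$ the optimal exponent is about $0.0171$. With the Intersection rule it is below $0.0110$, whatever the sampling rule.

If instead $K=M$, then $\theta_s=I/2$ and $V_A(\theta)=\theta/(I-\theta)$ below $\theta_s$. By (17) below, $\Pi(V)$ has $T\le(1+V_A(\theta_1))\ell/\theta_1+o(\ell)$. Letting $\theta_1\uparrow I/2$ shows that the optimal exponent is at most $4\theta/I-1$ for $\theta>I/2$. On the other hand, (2) is at least $\theta/(I-\theta)>4\theta/I-1$ on $(I/2,I)$, and is infinite for $\theta\ge I$. Hence (7) fails for every $\theta>\theta_s$ in this example.

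## V. Discussion

When the anomalous subset is completely unknown, a first-order optimal mean is compatible with optimal exponential moments, optimal tail exponents and a bounded sample size. The gain comes from the stopping rule as well as from the sampling rule, since Proposition 1 holds for all sampling rules.

The results are on the logarithmic scale and cover the stated ranges of $\theta$. We have not determined the optimum for large $\theta$, nor the tail exponent at a single deadline when the number of anomalies is known. Our policy maintains of the order of $|\mathcal A|^2\ell$ weights, so a cheaper implementation for large $M$ would be of practical interest.

## Appendix A. Properties of $V_A$

Concavity gives $\phi_i(x)\ge2h\min\{x,1-x\}$. Since $\|y\|_K\ge(K/M)\sum_iy_i$, it follows that
$$H(\pi)\ge\kappa|\pi|\sum_i\min\{x_i(\pi),1-x_i(\pi)\}.\tag{9}$$
Concavity and (3) also give
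$$\lambda\,(\phi_i^A)'(\lambda)\ge\phi_i^A(2\lambda)-\phi_i^A(\lambda)\ge\tfrac12\phi_i^A(\lambda),\qquad\lambda\le\lambda_0.\tag{10}$$
For $\mu$ as in (2), write
$$\rho=\frac1{1+|\mu|},\qquad\nu_i=\mu(\{B:i\in A\triangle B\}),\qquad\lambda_i=\rho\nu_i .\tag{11}$$
Then $H(\delta_A+\mu)=\rho^{-1}\|(\phi_i^A(\lambda_i))_i\|_K$. Put $\Gamma=2r_+/\kappa$, so that $\Gamma\theta_0\le r_-/2$.

**Lemma 1.** *Let $0\le\theta\le\theta'\le2\theta_0$.*

*(a) If $H(\delta_A+\mu)\le\theta$, then $\nu_i\le\theta/(2h)\le\lambda_0$ and $|\mu|\le\sum_i\nu_i\le\theta/\kappa$. Hence the supremum in (2) is attained, and $V_A(\theta)\le r_+\theta/\kappa$.*

*(b) The ratio $V_A(\theta)/\theta$ is nondecreasing, and $0\le V_A(\theta')-V_A(\theta)\le\Gamma(\theta'-\theta)$.*

*(c) $V_A(\theta)/\theta\to t_A$ as $\theta\downarrow0$.*

*Proof.* (a) We have $\theta\ge\rho^{-1}\phi_i^A(\lambda_i)\ge2h\min\{\nu_i,1+|\mu|-\nu_i\}$. The second entry of the minimum is at least $1$, while $\theta<2h$. So the minimum equals $\nu_i$, which gives the first bound. The second follows from (9).

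(b) The function
$$u_i(a)=(1+a|\mu|)\,\phi_i^A\Big(\frac{a\nu_i}{1+a|\mu|}\Big)$$
is concave on $[0,\infty)$ and vanishes at $0$. Thus $u_i(a)\le au_i(1)$ for $a\ge1$, which gives $V_A(a\theta)\ge aV_A(\theta)$.

Now let $\mu$ attain $V_A(\theta')$. By (10),
$$u_i'(1)=|\mu|\phi_i^A(\lambda_i)+\lambda_i(\phi_i^A)'(\lambda_i)\ge u_i(1)/2 .$$
Hence $u_i(a)\le\frac{1+a}2u_i(1)$ for $a\in[0,1]$. If $\theta\ge\theta'/2$, the choice $a=2\theta/\theta'-1$ gives $V_A(\theta)\ge aV_A(\theta')$, that is,
$$V_A(\theta')-V_A(\theta)\le2(\theta'-\theta)V_A(\theta')/\theta'.$$
For $\theta<\theta'/2$ this inequality is trivial. Now use (a).

(c) Uniformly as $\mu\to0$,
$$H(\delta_A+\mu)=(1+o(1))\max_{c\in\mathcal D_K}\sum_B\mu_B\sum_{i\in A\triangle B}c_iI_i^A .$$
By the minimax theorem, the minimum of the last maximum over $\sum_Br_{AB}\mu_B=1$ is $1/t_A$. Together with (a), this proves the claim. ∎

## Appendix B. Lower bounds

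Fix $A$. Let $p_i$ be the density of channel $i$ under $P_A$, and let $\bar p_i$ be its other density. Let $N_i(n)$ be the number of observations from channel $i$ up to time $n$, and let $Z_i(n)$ be the sum of $\log(p_i/\bar p_i)$ over them.

For $\lambda\in[0,1]^M$, let $Q_\lambda$ be the law under which channel $i$ has density
$$q_i=p_i^{1-\lambda_i}\bar p_i^{\lambda_i}e^{\phi_i^A(\lambda_i)} .$$
On $\mathcal F_n$,
$$\frac{dQ_\lambda}{dP_A}=\exp\Big\{U_n(\lambda)-\sum_i\lambda_iZ_i(n)\Big\},\qquad U_n(\lambda)=\sum_iN_i(n)\phi_i^A(\lambda_i).\tag{12}$$

**Lemma 2.** *Let $\|(\phi_i^A(\lambda_i))_i\|_K\le\rho\theta$ with $\rho\in(0,1]$. Suppose that $\omega>1$ and $b\in(0,1]$ satisfy $b\rho<1$ and, for all $i$,*
$$\omega\lambda_i\le1,\qquad\phi_i^A(\omega\lambda_i)\ge\big(\omega-b(\omega-1)\big)\phi_i^A(\lambda_i).\tag{13}$$
*Then every policy in $\mathcal C_{\alpha,\beta}$ satisfies*
$$1-Q_\lambda(T<\infty,\Delta=A)\le\Big[\big(E_A[e^{\theta T}]\big)^{b\rho}(\alpha+\beta)^{1-b\rho}\Big]^{1-1/\omega}.$$

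*Proof.* We may assume that the moment is finite. Put $\sigma=\min\{T,n\}$. The first hypothesis gives $U_\sigma(\lambda)\le\rho\theta\sigma$. By (12) and (13), on $\mathcal F_\sigma$,
$$\frac{dQ_\lambda}{dP_A}=e^{U_\sigma(\lambda)-U_\sigma(\omega\lambda)/\omega}\Big(\frac{dQ_{\omega\lambda}}{dP_A}\Big)^{1/\omega}\le e^{(1-1/\omega)b\rho\theta\sigma}\Big(\frac{dQ_{\omega\lambda}}{dP_A}\Big)^{1/\omega}.$$
For $\mathcal E\in\mathcal F_\sigma$, Hölder's inequality with three factors gives
$$Q_\lambda(\mathcal E)\le\Big[\big(E_A[e^{\theta T}]\big)^{b\rho}P_A(\mathcal E)^{1-b\rho}\Big]^{1-1/\omega}.$$
Take for $\mathcal E$ the complement of $\{T\le n,\Delta=A\}$ and let $n\to\infty$. ∎

Now let $H(\delta_A+\mu)\le\theta$, and define $\rho,\lambda$ by (11). Since $dP_B/dP_A=\exp\{-\sum_{i\in A\triangle B}Z_i\}$, identity (12) gives, at time $T$,
$$\frac{dQ_\lambda}{dP_A}\le(e^{\theta T})^\rho\prod_{B\ne A}\Big(\frac{dP_B}{dP_A}\Big)^{\rho\mu_B}.$$
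The exponents sum to one, so Hölder's inequality yields
$$Q_\lambda(T<\infty,\Delta=A)\le\Big[E_A[e^{\theta T}]\prod_{B\ne A}P_B(\Delta=A)^{\mu_B}\Big]^\rho .$$
If Lemma 2 applies, then either this bound or the bound of that lemma is at least $1/2$. By (1),
$$\liminf\ \ell^{-1}\log\inf E_A[e^{\theta T}]\ge\min\Big\{\sum_Br_{AB}\mu_B,\ r_-\Big(\frac1{b\rho}-1\Big)\Big\}.\tag{14}$$

For $\theta\le\theta_0$, let $\mu$ attain $V_A(\theta)$. By Lemma 1(a) and (3), condition (13) holds with $\omega=2$ and $b=1/2$. The second entry in (14) is then at least $r_-$, whereas $V_A(\theta)\le r_-/4$. This proves the lower bound in (7).

*Proof of Proposition 1.* Both procedures satisfy the error constraints with any sampling rule [8, Proposition 3.1]. We may assume that $P_A(T<\infty)=1$, since otherwise the moment is infinite. On $\{\Delta=A\}$,
$$\sum_{i\in A\triangle B}Z_i(T)\ge(r_{AB}-o(1))\,\ell\qquad\text{for all }B\ne A .$$
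For the Intersection rule, each term is at least $(r_i^A-o(1))\ell$. For the Gap rule, pair the elements of $A\setminus B$ with those of $B\setminus A$; each pair contributes at least $\ell$.

Let $\mu\neq0$ attain $V_A(\theta)$. Strict concavity gives $\phi_i^A(\nu_i)<\rho^{-1}\phi_i^A(\lambda_i)$ whenever $\nu_i>0$, and Lemma 1(a) gives $\nu_i\le\lambda_0/2$. Hence there is $a>1$ with $a\nu_i\le\lambda_0$ for all $i$ and $\|(\phi_i^A(a\nu_i))_i\|_K\le\theta$. By (12),
$$Q_{a\nu}(T<\infty,\Delta=A)\le E_A[e^{\theta T}]\,e^{-(aV_A(\theta)-o(1))\ell}.$$
Lemma 2 applies to $a\nu$ with $\rho=1$, $\omega=2$ and $b=1/2$. As before, the lower limit is at least $\min\{aV_A(\theta),r_-\}$, which exceeds $V_A(\theta)$. ∎

## Appendix C. Upper bound and proof of Theorem 1

The analysis of $\Pi(v)$ rests on the condition
$$H(\pi_m)\ge\bar\theta_m\qquad\text{for every probability vector }m\text{ on the triples}.\tag{15}$$

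**Lemma 3.** *Condition (15) holds under the assumptions of Theorem 1(ii).*

*Proof.* Write $\pi=\pi_m$ and $\bar\theta=\bar\theta_m$, and suppose that $H(\pi)<\bar\theta$. Let $\hat A=\{i:x_i(\pi)>1/2\}$. By (9),
$$\pi(\{B\ne\hat A\})\le|\pi|\sum_i\min\{x_i(\pi),1-x_i(\pi)\}\le H(\pi)/\kappa<1/4 .$$
Let $a$ be the total weight of the triples with $A_j=\hat A$. Since $1-a\le\pi(\{B\ne\hat A\})$, we have $a>3/4$, and in particular $\hat A\in\mathcal A$. Let $\hat\theta$ be the weighted mean of $\theta_j$ over these triples. Then $0\le\bar\theta-a\hat\theta\le(1-a)\theta_0$.

Write $\pi=u(\delta_{\hat A}+\mu)$, where $u=\pi(\{\hat A\})\ge a$. A triple with $A_j=\hat A$ contributes $m_jv_{\hat A}(\theta_j)$ to $u\sum_Br_{\hat AB}\mu_B$. Any other triple contributes at least $m_jr_-$. Since $v_{\hat A}$ is convex and dominates $V_{\hat A}$,
$$u\sum_Br_{\hat AB}\mu_B\ge aV_{\hat A}(\hat\theta)+r_-(1-a).$$

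On the other hand, $H(\delta_{\hat A}+\mu)<\bar\theta/u$. By continuity, mass can be added to $\mu$ without violating this inequality. As $\bar\theta/u\le\bar\theta/a\le2\theta_0$, Lemma 1(b) gives
$$u\sum_Br_{\hat AB}\mu_B<uV_{\hat A}(\bar\theta/u)\le aV_{\hat A}(\bar\theta/a)\le aV_{\hat A}(\hat\theta)+\Gamma\theta_0(1-a).$$
Since $\Gamma\theta_0\le r_-$, this is a contradiction. ∎

**Lemma 4.** *Let $\theta_1>0$ be arbitrary, and let the $v_A$ be continuous and nonnegative on $[0,\theta_1]$. If (15) holds, then so do the conclusions of Theorem 1(ii).*

*Proof.* **Error control.** For $x\in[0,1]$, splitting according to the clipping gives
$$E_{f_i}\big[e^{x\bar Y_i}\big]\le e^{-\phi_i(x)}+P_{f_i}(Y_i<-\ell^{1/4}),$$
$$E_{g_i}\big[e^{(x-1)\bar Y_i}\big]\le e^{-\phi_i(x)}+P_{g_i}(Y_i>\ell^{1/4}).$$
Under $P_B$, the exponential of each summand in (5) thus has conditional mean at most $(1+\xi)e^{-\xi}\le1$. By independence of the channels, $e^{W_B}$ is a $P_B$-supermartingale.

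Under $P_B$, a false alarm requires $W_B(T)\ge\ell\ge|\log\alpha|$. A missed detection requires $W_B(T)\ge\ell/r\ge|\log\beta|$. Ville's inequality gives both error constraints.

**A pathwise bound.** Let $m$ be the weights at time $n$ and let $\pi=\pi_m$. Because $x_i(n)=x_i(\pi)$, the observations cancel in the $\pi$-weighted sum of the increments (5). The choice of $R(n+1)$ then gives
$$\sum_B\pi(\{B\})\big(W_B(n+1)-W_B(n)\big)=H(\pi)-K\xi|\pi| .$$
By (15),
$$\sum_jm_j\big(G_j(n+1)-G_j(n)\big)=\bar\theta_m-H(\pi)+K\xi|\pi|\le K\xi|\pi|.$$
Here $|\pi|=O(1)$, and each increment of $G_j$ is $O(\ell^{1/4})$ in absolute value. By Hoeffding's lemma applied to $m$, the potential $\eta^{-1}\log\sum_je^{\eta G_j(n)}$ increases in each step by at most a deterministic amount
$$\epsilon_\ell=O(\xi+\eta\ell^{1/2})\to0 .$$
Its initial value is $O(\ell^{3/4}\log\ell)$. Therefore $G_j(n)\le o(\ell)+n\epsilon_\ell$ for all $j$ and $n$, on every path.

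If $n<T$, then for every $A$ there is $B\neq A$ with $W_B(n)<r_{AB}\ell$. Using the triple $(A,B,\theta)$, we obtain
$$\theta n\le W_A(n)+v_A(\theta)\,\ell+o(\ell)+n\epsilon_\ell\qquad\text{for all }n<T,\ A\in\mathcal A,\ \theta\in\Theta .\tag{16}$$
For $n<T$, some $A$ has $W_A(n)<r_+\ell$. Applying (16) to this $A$ with $\theta=\theta_1$ gives
$$T\le\big(r_++\max_Av_A(\theta_1)\big)\,\ell/\theta_1+o(\ell).\tag{17}$$

**Exponential moments.** Take $n=T-1$ in (16). Since $W_A$ has increments $O(\ell^{1/4})$ and $T=O(\ell)$,
$$\theta T\le W_A(T)+v_A(\theta)\,\ell+o(\ell),$$
with a deterministic remainder that is uniform over $\Theta$. Exponentiate and use $E_A[e^{W_A(T)}]\le1$. For $\theta\notin\Theta$, round up to the grid and use the continuity of $v_A$. ∎

*Proof of Theorem 1.* Part (ii) follows from Lemmas 3 and 4.

The lower bound in (i) was proved in Appendix B. For the upper bound, take $\theta_1=\theta$ and $v_A(z)=zV_A(\theta)/\theta$. By Lemma 1(b), this linear function dominates $V_A$ on $[0,\theta]$, so (ii) applies.

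In (iii), sufficiency follows from (ii) with $v_A=V_A$. For necessity, note that $\theta\mapsto\ell^{-1}\log E_A[e^{\theta T}]$ is convex and vanishes at $0$, and that pointwise limits preserve convexity.

It remains to prove (4). By Jensen's inequality, $\limsup E_A[T]/\ell\le V_A(\theta)/\theta$ for every small $\theta$. This bound tends to $t_A$ by Lemma 1(c).

Conversely, consider a policy in $\mathcal C_{\alpha,\beta}$ with $E_A[T]<\infty$. By [26, Lemma 1], the sum $\sum_{i\in A\triangle B}I_i^AE_A[N_i(T)]$ is at least the binary Kullback–Leibler divergence between $P_A(\Delta=A)$ and $P_B(\Delta=A)$. By (1), this divergence is at least $(r_{AB}-o(1))\ell$. Since $(E_A[N_i(T)]/E_A[T])_i\in\mathcal D_K$, it follows that $E_A[T]\ge(t_A-o(1))\ell$. ∎

## Appendix D. Proof of Theorem 2

Fix $A$. From here on we drop the superscript $A$ from $\phi_i^A$ and $r_i^A$.

Let $\mathcal P=\{y\ge0:\|y\|_K\le1\}$. Let $y^0=(1/K,\dots,1/K)$, and let $y^1,\dots,y^M$ be the unit vectors. If $z$ is the $K$th largest coordinate of $y\in\mathcal P$, then
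$$y\le Kz\,y^0+\sum_k(y_k-z)^+y^k,$$
and the coefficients sum to $\|y\|_K\le1$. Consequently,
$$\text{an increasing convex function on }\theta\mathcal P\text{ attains its maximum at one of the }\theta y^k.\tag{18}$$

### 1. The range $\theta\le\theta_0$

Let $\tilde V$ be the value of (2) when $\mu$ is supported on the sets $A\triangle\{i\}$. Parts (a) and (b) of Lemma 1 hold for $\tilde V$ with the same proofs. We first show that $V_A=\tilde V$.

Given $\mu$ feasible in (2), put $z=\sum_i\nu_i-|\mu|\in[0,1/4]$. Then
$$\sum_ir_i\nu_i\ge\sum_Br_{AB}\mu_B+r_-z .$$
The measure $(1-z)\delta_A+\sum_i\nu_i\delta_{A\triangle\{i\}}$ has the same mass and the same $x_i$ as $\delta_A+\mu$. Hence
$$\sum_ir_i\nu_i\le(1-z)\tilde V\big(\theta/(1-z)\big)\le\tilde V(\theta)+\Gamma\theta z\le\tilde V(\theta)+r_-z .$$
The two displays give $V_A=\tilde V$.

We may thus identify $\mu$ with a vector in $\mathbb R_+^M$. The constraint becomes $y(\mu)\in\theta\mathcal P$, where
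$$y_i(\mu)=(1+|\mu|)\,\phi_i\big(\mu_i/(1+|\mu|)\big)$$
is concave in $\mu$.

For $y\in\theta_0\mathcal P$ we have $y_i\le\theta_0\le\phi_i(\lambda_0)$. By monotonicity, the equation $\rho+\sum_i\psi_i(\rho y_i)=1$ has a unique root in $(0,1]$. The vector $\mu_i=\psi_i(\rho y_i)/\rho$ satisfies $y(\mu)=y$, and by Lemma 1(a) it is the only such vector. Put $F(y)=\sum_ir_i\mu_i$.

Write $\phi_i'=\phi_i'(\lambda_i)>0$ and $d_i=\phi_i(\lambda_i)-\lambda_i\phi_i'\ge0$. Then
$$\partial y_i/\partial\mu_j=\phi_i'\,\mathbf 1\{i=j\}+d_i .\tag{19}$$
Define $\tau_i$ and $w$ by the linear equations
$$\tau_i\phi_i'+w=r_i,\qquad w=\sum_i\tau_id_i .\tag{20}$$
Their solution has
$$w=\frac{\sum_ir_id_i/\phi_i'}{1+\sum_id_i/\phi_i'}.\tag{21}$$
By (10), $d_i/\phi_i'\le\lambda_i$. Hence $w\le r_+\theta_0/\kappa<r_-$, and every $\tau_i$ is positive.

Equations (19) and (20) say that the concave function $\sum_i\tau_iy_i(\cdot)$ has gradient $(r_i)_i$ at $\mu$. Therefore
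$$F(\tilde y)\ge F(y)+\sum_i\tau_i(\tilde y_i-y_i)\qquad\text{for all }\tilde y\in\theta_0\mathcal P .$$
So $F$ has a positive subgradient at every point, and is convex and increasing. By (18),
$$V_A(\theta)=\max_kF(\theta y^k)=\max_kV_{A,k}(\theta),$$
which is convex in $\theta$. This proves (i), and (ii) follows from Theorem 1.

### 2. The symmetric case

For $s\in[0,1/2]$, let $\Psi_k(s)=\phi_k(s)$ for $k\ge1$. Let $\Psi_0(s)=Ky$, where $\sum_i\psi_i(y)=s$. These functions are concave, strictly increasing and zero at $0$, and so is $\Psi=\min_k\Psi_k$.

We claim that
$$\lambda\in[0,1/2]^M,\quad\sum_i\lambda_i\ge s\quad\Longrightarrow\quad z:=\|(\phi_i(\lambda_i))_i\|_K\ge\Psi(s).\tag{22}$$
If $z\ge h$, this is clear because $\Psi\le h$. Otherwise apply (18) to the function $\sum_i\psi_i(y_i)$ on $z\mathcal P$. It shows that $s\le\psi_k(z)$ for some $k$, or that $s\le\sum_i\psi_i(z/K)$. In both cases $z\ge\Psi(s)$.

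For $v\in[0,1]$, put $\Phi_k(v)=(1+v)\Psi_k(v/(1+v))$ and $\Phi=\min_k\Phi_k$. These functions are concave and strictly increasing, and $\Phi(1)=\theta_s$. System (8) says exactly that $V_{A,k}=\Phi_k^{-1}$.

Suppose that $|\pi|\ge1+v$ and that $\pi(\{B\ne\hat A\})\ge v$ for every set $\hat A$. Take $\hat A=\{i:x_i(\pi)>1/2\}$. The numbers $\lambda_i=\min\{x_i(\pi),1-x_i(\pi)\}$ then sum to at least $v/|\pi|$. By symmetry, (22) and the concavity of $\Psi$,
$$H(\pi)\ge|\pi|\,\Psi(v/|\pi|)\ge\Phi(v).\tag{23}$$

Apply (23) to $\pi=\delta_A+\mu$ with $v=\min\{|\mu|,1\}$. For $\theta<\theta_s$ this gives $V_A(\theta)\le\Phi^{-1}(\theta)$. Each solution of (8) is feasible in (2), with $\mu_{A\triangle\{i\}}=\lambda_i/\rho$. Hence $V_A=\Phi^{-1}=\max_kV_{A,k}$. This function is convex, smaller than $1$, and independent of $A$, which proves (i).

Next apply (23) to $\pi_m$, with $v=\sum_jm_jV_A(\theta_j)$. Its hypotheses hold because triple $j$ puts masses $m_j$ and $m_jV_A(\theta_j)\le m_j$ on two different sets. By convexity $v\ge V_A(\bar\theta_m)$, so $H(\pi_m)\ge\bar\theta_m$. Lemma 4 now gives the upper bound in (ii).

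For the lower bound, the maximizing solution of (8) has $\lambda_i\le1-\rho<1/2$. Choose $\omega>1$ with $\omega\lambda_i\le1/2$ for all $i$. Then (13) holds with $b=1$, and both entries of the minimum in (14) equal $|\mu|=V_A(\theta)$. Finally, (4) follows as in Theorem 1(iii).

### 3. The tail exponent

The upper bound in (iii) follows from (ii) and Markov's inequality.

For the lower bound, choose $k$ with $V_{A,k}(\theta)=V_A(\theta)$. Take $\rho,\lambda_i$ from (8), and define $\tau_i,w$ by (20), with all indices restricted to $S_k$. In both cases of the theorem, $\phi_i'>0$, $w<r_-$ and $\tau_i>0$. In the symmetric case this follows from $\lambda_i<1/2$ and from (21) with $r_i=1$.

The matrix (19), restricted to $S_k$, is invertible. So $V_{A,k}$ is smooth near $\theta$, and its derivative at $\theta$ must equal $t$. Differentiating $y_i(\mu)=\theta/K_k$ and using (20), we find
$$t=\frac1{K_k}\sum_{i\in S_k}\tau_i,$$
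$$\theta t-V_A(\theta)=\frac1\rho\sum_{i\in S_k}\big[\tau_i\phi_i(\lambda_i)-(\tau_i\phi_i'+w)\lambda_i\big]=w .$$

We now perturb these numbers. Increase each $\lambda_i$ by $\epsilon/(\tau_i|\phi_i''(\lambda_i)|)$. Then $\tau_i\phi_i'$ decreases by $\epsilon+o(\epsilon)$, whereas $\sum_i\tau_id_i$ increases by only $(1-\rho)\epsilon+o(\epsilon)$. After that, increase the $\tau_i$ slightly. Keeping the notation for the perturbed values, we obtain
$$\tilde w:=\sum_{i\in S_k}\tau_id_i<r_-,\qquad\tau_i\phi_i'+\tilde w<r_i,\qquad\sum_{i\in S_k}\tau_i>K_kt,\tag{24}$$
with $\tilde w$ arbitrarily close to $w$.

Realize the successive observations of each channel as a sequence drawn in advance. Under a new law $Q$, the first $n_i=\lfloor\tau_i\ell\rfloor$ observations of each channel $i\in S_k$ have the density $q_i$ of Appendix B. All other observations are distributed as under $P_A$.

Under $q_i$, the variables $\log(q_i/p_i)$ and $\log(q_i/\bar p_i)$ have the nonnegative means $d_i$ and $d_i+\phi_i'$. Fix $\epsilon'>0$. Let $\Omega$ be the event that, for every $i\in S_k$, their first $n_i$ partial sums are at most $(\tau_id_i+\epsilon')\ell$ and $(\tau_id_i+\tau_i\phi_i'+\epsilon')\ell$, respectively. By the strong law of large numbers, $Q(\Omega)\to1$.

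On $\Omega$, the likelihood ratio of the observed data satisfies, at all times,
$$dQ/dP_A\le e^{(\tilde w+M\epsilon')\ell}.$$
Moreover, as long as channel $i\in S_k$ has been sampled at most $n_i$ times,
$$dQ/dP_{A\triangle\{i\}}\le e^{(\tilde w+\tau_i\phi_i'+M\epsilon')\ell}.$$

By the last inequality in (24), for large $\ell$ the event $\{T\le t\ell\}$ implies $N_i(T)<n_i$ for some $i\in S_k$. Hence
$$Q(\Omega,\,T\le t\ell)\le\sum_{i\in S_k}e^{(\tilde w+\tau_i\phi_i'+M\epsilon')\ell}P_{A\triangle\{i\}}(\Delta=A)+e^{(\tilde w+M\epsilon')\ell}P_A(\Delta\ne A).$$
For small $\epsilon'$, the right side tends to $0$ uniformly over $\mathcal C_{\alpha,\beta}$, by (1) and (24). Therefore $Q(\Omega,\,T>t\ell)\to1$, and
$$P_A(T>t\ell)\ge(1-o(1))\,e^{-(\tilde w+M\epsilon')\ell}.$$
Letting $\epsilon'\to0$ and $\tilde w\to w$ completes the proof. ∎

## Appendix E. Proof of Theorem 3

We use two facts from [27]. First, the real field with restricted analytic functions, $\mathbb R_{\rm an}$, is o-minimal. That is, every definable subset of $\mathbb R$ is a finite union of points and intervals. Second, a definable function on an interval is $C^2$ outside a finite set.

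Under the moment assumption, each $\phi_i$ is analytic in a neighborhood of $[0,1]$. The function $H$ is built from the $\phi_i$ by arithmetic operations and finite maxima. Hence $H$ is definable in $\mathbb R_{\rm an}$, and so is the supremum $V_A$ on $[0,\theta_0]$.

It follows that $V_A$ is $C^2$ on some interval $(0,\epsilon)$. Since $V_A''$ is definable, we may shrink this interval so that $V_A''$ is positive, zero or negative throughout it. If it were negative, then $V_A(\theta)/\theta$ would be strictly decreasing, because $V_A$ is continuous and $V_A(0)=0$. This contradicts Lemma 1(b).

Thus each $V_A$ is convex on an interval starting at $0$. Since $\mathcal A$ is finite, one $\theta_1$ serves for all $A$, and Theorem 1 applies. ∎
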